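# Total unimodularity in robust optimization with uncertainty reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arslan and Poss solve min-max problems with uncertainty reduction and one uncertainty constraint by linear programming, assuming that the matrix linking the reduction constraints to the nominal constraints is totally unimodular (TU). We ask which pairs of TU matrices can be linked in this way. When both matrices are connected, this is possible exactly when every two items are substitutes in both or complements in both. The linking rows can then be tested two at a time, and we describe all such pairs recursively. A cycle criterion also settles disconnected matrices, provided every separating block is laminar or a difference system, up to signs. An example shows that this proviso cannot be dropped.

**Keywords:** robust optimization, uncertainty reduction, total unimodularity, regular matroids

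## 1. Introduction

Consider a decision-maker who chooses a solution $y$ of a combinatorial problem on $n$ items with uncertain costs, and who may pay to narrow the range of some of these costs. The resulting problem [1, 11] is

$$\min_{x\in X,\,y\in Y}\ \max_{\xi\in\Xi(x)}\ c^\top x+(f+\xi)^\top y, \qquad \text{(UR-Min-Max)}$$

where

$$\Xi(x)=\{\xi\in\mathbb R^n_+ \mid D\xi\le d,\ \xi\le v+w\circ(e-x)\}.$$

Here $c,v,w\in\mathbb R^n_+$, $f\in\mathbb R^n$, $e$ is the all-ones vector, $D$ is a single row and $d\ge0$. Throughout,

$$X=\{x\in\{0,1\}^n\mid A^xx\le b^x\},\qquad Y=\{y\in\{0,1\}^n\mid A^yy\le b^y\}$$

are nonempty, $b^x$ and $b^y$ are integral, and $A^x$ and $A^y$ are TU without zero rows. Linear optimization over each set is therefore easy, although (UR-Min-Max) remains NP-hard (Remark 1).

For $D\ge0$, Arslan and Poss [1] reduce the problem to $n+1$ linear programs under the assumption that

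$$A'=\begin{pmatrix}A^x&0\\0&A^y\\ Id&-Id\end{pmatrix}$$

is TU. We call the last $n$ rows of $A'$ the *linking rows*. They verify the assumption for one pair, a reduction budget combined with the selection problem. Our question is: **for which pairs $(A^x,A^y)$ is $A'$ totally unimodular?**

Seymour's decomposition [14] decides this for any given pair in polynomial time, but does not say what the two matrices must have in common. Classical sufficient conditions for total unimodularity include Edmonds' theorem on two laminar families [4] and Commoner's cycle condition [2], whose matrices were decomposed by Yannakakis [17]. Substitutes and complements in networks were studied in [3, 6, 7]. For markets with indivisible goods, Jagadeesan and Teytelboym [9] show that guaranteeing equilibria requires consistent substitution between bundles, and not only between pairs of goods. The bilinear subproblems of (UR-Min-Max) are problems with diagonal interaction costs [10], and they are polynomially solvable for two matroids [8]. Closest to our work, Fu, Ma and Wang [5] prove that the tensor product of a triangle and a series-parallel matroid is regular. In our terms, this links two copies of one series-parallel system along all their coordinates.

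In Section 2, we show that $A'$ is TU exactly when the linear programs are exact for all data. Section 3 studies substitutes and complements in a single system. Section 4 gives a necessary and sufficient cycle condition for $A'$ to be TU, under an assumption on separating blocks (Theorem 1). For connected matrices the assumption is vacuous, and we obtain a test on pairs of items and a decomposition theorem (Theorem 2). Section 5 presents new TU examples and shows that the assumptions cannot be dropped. Section 6 concludes.

## 2. Reformulation as linear programs

By duality, the maximum of $\xi^\top y$ over $\Xi(x)$ equals

$$\min_{\theta\ge0}\ d\theta+\sum_{j}\big(v_j+w_j(1-x_j)\big)[y_j-D_j\theta]^+.$$

As observed in [1], the minimum is attained in $\Theta=\{0\}\cup\{1/D_j\mid D_j>0\}$. Fix $\theta\in\Theta$, and let $\beta_j=[-D_j\theta]^+$ and $\gamma_j=[1-D_j\theta]^+-\beta_j\ge0$. For binary $y_j$ we have $[y_j-D_j\theta]^+=\beta_j+\gamma_jy_j$. Replacing $x_jy_j$ by $z_j$ gives

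$$\begin{aligned}\min\quad& d\theta+c^\top x+f^\top y+\sum_j\big((v_j+w_j)(\beta_j+\gamma_jy_j)-w_j\beta_jx_j-w_j\gamma_jz_j\big)\\ \text{s.t.}\quad& A^xx\le b^x,\quad A^yy\le b^y,\quad 0\le z\le x\le e,\quad z\le y\le e.\end{aligned}\qquad(\mathrm{LP}_\theta)$$

The programs in [1] correspond to the face $z=x$. Keeping $z$ allows negative entries in $D$, as well as sets $X$ that are not closed under taking subsets.

For a matrix $A$, let $U(A)$ be the space of all vectors $(x,Ax)$. A *rounding* of a vector $u$ in a linear space $U$ is a random integer vector $\hat u\in U$ with mean $u$ and $\lfloor u\rfloor\le\hat u\le\lceil u\rceil$. If $A$ is TU, every vector of $U(A)$ has a rounding, by the Hoffman–Kruskal theorem [13, Chapter 19].

**Proposition 1.** *If $A'$ is TU, then the feasible region of $(\mathrm{LP}_\theta)$ is integral, so (UR-Min-Max) is solved by at most $n+1$ linear programs. Otherwise, there are right-hand sides and data, with $D=0$, for which these programs yield a value strictly below the optimum.*

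*Proof.* Suppose that $A'$ is TU and $(x,y,z)$ is feasible. Rounding in $U(A')$ gives a random $(\hat x,\hat y)\in X\times Y$ with $\hat x_j\le\hat y_j$ whenever $x_j\le y_j$, and $\hat x_j\ge\hat y_j$ whenever $x_j\ge y_j$. Thus $\hat x_j\hat y_j$ has mean $\min(x_j,y_j)\ge z_j$. Multiplying it by a suitable independent Bernoulli variable gives $\hat z_j$ with mean $z_j$. Hence $(x,y,z)$ is a convex combination of feasible integer points. Since $w_j\gamma_j\ge0$, an integral optimum of $(\mathrm{LP}_\theta)$ remains optimal with $z=x\circ y$, and so solves the subproblem for $\theta$.

If $A'$ is not TU, it has a square submatrix $B$ with determinant $\pm2$ [13, Theorem 19.3]. Some column of $B^{-1}$ is half-integral and not integral. Extend it by zeros and add an integer vector to obtain $\bar x\in\{0,\frac12\}^n$ and $\bar y\in\{\frac12,1\}^n$. The rows of $A'$ that meet $B$ take integer values at $(\bar x,\bar y)$.

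Set $b^x=\lceil A^x\bar x\rceil$ and $b^y=\lceil A^y\bar y\rceil$. We claim that $(\bar x,\bar y)$ is a vertex of

$$\{(x,y)\mid A^xx\le b^x,\ A^yy\le b^y,\ 0\le x\le y\le e\}.$$

Suppose that $(\bar x,\bar y)\pm\delta$ both lie in this polytope. Then $\delta$ vanishes on the integer coordinates, so it is supported on the columns of $B$. Each row meeting $B$ is either tight or a linking row with two integer coordinates. So $\delta$ lies in the kernel of $B$, and $\delta=0$.

Let $(\tilde c,\tilde f)$ be an objective minimized only at this vertex. Take $D=0$, $d=0$, $v=0$, $w=Me$, $c=\tilde c+Me$ and $f=\tilde f-Me$. Then $\Theta=\{0\}$, and the objective of $(\mathrm{LP}_0)$ is $\tilde c^\top x+\tilde f^\top y+Me^\top(x-z)$. For large $M$, we have $c\ge0$ and the only optimum is the fractional point $(\bar x,\bar y,\bar x)$. □

**Remark 1.** Total unimodularity of $A^x$ and $A^y$ alone does not make the problem easy. Given an instance of exact cover, create an item for each pair $(S,a)$ with $a\in S$. Let $X$ require $x$ to be constant on each set $S$, and let $Y$ select one item for each element $a$. With $D=0$, $v=0$, $w=2e$ and $c=-f=e$, the objective is the Hamming distance between $x$ and $y$. It can be made zero if and only if an exact cover exists.

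## 3. Substitutes and complements

A linear space $U\subseteq\mathbb R^E$ is *regular* if each of its nonzero vectors of minimal support is a multiple of a $\{0,\pm1\}$-vector. These $\{0,\pm1\}$-vectors are its *circuits*. In particular, a one-dimensional subspace obtained by setting coordinates to zero is spanned by a circuit. The supports of the circuits define a matroid, with rank function $r$. The space is *connected* if every two coordinates lie in the support of a common circuit. A matrix is *connected* if its bipartite graph is, where a row and a column are adjacent when their common entry is nonzero.

We use the following standard facts [12, 13, 15, 16].

**(R1)** $U(A)$ is regular if and only if $A$ is TU, and connected if and only if $A$ is. A space is regular if and only if each of its vectors has a rounding. In a regular space, each $\{0,\pm1\}$-vector is a sum of circuits with disjoint supports.

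**(R2)** A *minor* is obtained by requiring some coordinates to vanish and then dropping these and possibly others. Minors of a regular space are regular, and their circuits are restrictions of its circuits. If $U(T)$ is a minor of $U$, then $U=U(A)$, up to the order of the coordinates, for a matrix $A$ having $T$ as a submatrix. Pivoting and taking submatrices produce minors.

**(R3)** Let $\lambda(Z)=r(Z)+r(E\setminus Z)-r(E)$. A *2-separation* is a partition $(E_1,E_2)$ of $E$ with $|E_1|,|E_2|\ge2$ and $\lambda(E_1)\le1$. A connected regular space with such a partition is the *2-sum*

$$\{(u^1,u^2)\mid (u^1,\tau)\in U_1\text{ and }(u^2,\tau)\in U_2\text{ for some }\tau\}$$

of connected regular spaces $U_i\subseteq\mathbb R^{E_i\cup\{t\}}$. Conversely, any such 2-sum is connected and regular. Its circuits are those of $U_1$ or $U_2$ with $\tau=0$, and those obtained by joining a circuit of each with the same $\tau\ne0$.

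**(R4)** (Tutte's linking theorem.) For disjoint $S,S'\subseteq E$, the minimum of $\lambda(Z)$ over $S\subseteq Z\subseteq E\setminus S'$ equals the maximum of $\lambda(S)$ over the minors with coordinate set $S\cup S'$.

Two coordinates $i,k$ are *substitutes* if $u_iu_k\le0$ for every circuit $u$, and *complements* if $u_iu_k\ge0$ for every circuit $u$. For a matrix $A$, these terms refer to the columns, as coordinates of $U(A)$.

A set $N$ of coordinates of a connected regular space is *consistent* if every two of its members are substitutes or complements. We then write $\varepsilon_{ik}=-1$ or $\varepsilon_{ik}=1$, respectively. The set is *homogeneous of type* $\eta\in\{\pm1\}$ if, moreover, there are signs $s_i$ such that

$$\varepsilon_{ik}=\eta\,s_is_k\qquad\text{for all distinct }i,k\in N. \tag{1}$$

A consistent set with at most two members is homogeneous of both types.

Homogeneous matrices are familiar ones. Call a matrix *laminar* if its rows are the incidence vectors of a laminar family, and a *difference matrix* if every row has at most one $1$, at most one $-1$, and zeros elsewhere. A matrix is *basic* if negating some rows and columns gives one of these two forms.

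**Lemma 1.** *The columns of a connected TU matrix are pairwise complements if and only if it is a difference matrix. They are pairwise substitutes if and only if it is laminar after negating some rows. Hence they form a homogeneous set if and only if the matrix is basic.*

*Proof.* Two nonzero entries $A_{pi},A_{pk}$ give a circuit with $u_iu_k=-A_{pi}A_{pk}$, obtained by setting row $p$ and all other columns to zero. So complements force a difference matrix, and substitutes force each row to have constant sign. In the latter case, two rows whose supports intersect without being nested give a circuit equal to $(1,-1,1)$ on three columns, which is impossible.

Conversely, let $(x,Ax)$ be a circuit. If $A$ is a difference matrix, the support of $(x^+,Ax^+)$ is contained in that of $(x,Ax)$, so $x$ has constant sign.

Let $A$ be laminar. If no member of the family with zero $x$-sum meets the support of $x$, minimality gives $x=\pm e_i$. Otherwise, a minimal such member contains two indices $i,k$ of the support. Every member with zero sum contains both or neither, so minimality gives $x=\pm(e_i-e_k)$. □

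The next lemma is the key step. It shows that a consistent set can only mix the two types across a 2-separation.

**Lemma 2.** *Let $N$ be consistent but not homogeneous in a connected regular space $U$. Then $U$ has a 2-separation with at least two members of $N$ on each side.*

*Proof.* Call $\varepsilon_{ik}\varepsilon_{kl}\varepsilon_{il}$ the type of the triple $\{i,k,l\}$. If all triples had type $\eta$, we could fix $i\in N$ and satisfy (1) with $s_i=1$ and $s_k=\eta\varepsilon_{ik}$. So both types occur. Passing from one triple to another by single exchanges, we find four members of $N$ containing triples of both types.

The product of the types of their four triples is $1$, so exactly two are positive. Label these $\{1,2,3\}$ and $\{1,2,4\}$. After negating coordinates so that $\varepsilon_{12}=\varepsilon_{13}=\varepsilon_{14}=1$, we have $\varepsilon_{23}=\varepsilon_{24}=1$ and $\varepsilon_{34}=-1$. Consequently,

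$$\text{no circuit is nonzero on }3,\ 4\text{ and one of }1,2. \tag{2}$$

By (R2), these sign restrictions also hold in every minor that retains the four coordinates.

Suppose that no 2-separation separates $\{1,2\}$ from $\{3,4\}$. By (R4), some minor on these coordinates has $\lambda(\{1,2\})=2$. It is therefore $U(T)$ for a nonsingular matrix $T$ with columns $1,2$ and rows $3,4$. By (2), no column of $T$ has two nonzero entries. After possibly exchanging $3$ and $4$, the minor is given by $u_3=u_1$ and $u_4=u_2$.

Write $U=U(A)$ with $T$ a submatrix of $A$. The bipartite graph of $A$ is connected. Take a shortest path from $\{1,3\}$ to $\{2,4\}$, with inner vertices $p_1,\dots,p_m$, where $m\ge1$. Delete all rows and columns other than these and $1,2,3,4$.

If $m\ge3$, both $p_1$ and $p_2$ have degree two. Pivoting on their common entry and deleting them shortens the path by two and changes no other entries. We may thus assume $m\le2$. Up to symmetry there are three cases, with $\alpha,\beta,\gamma\in\{\pm1\}$.

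1. The path has one inner row $p$, so $u_p=\alpha u_1+\beta u_2$. Setting $u_p=0$ gives a circuit that is nonzero on $1,2,3,4$, contradicting (2).
2. The path has one inner column $p$, so $u_3=u_1+\alpha u_p$ and $u_4=u_2+\beta u_p$. Setting $u_1=u_2=0$ gives $\varepsilon_{34}=\alpha\beta$. Setting $u_3=u_4=0$ gives $\varepsilon_{12}=\alpha\beta$. This contradicts $\varepsilon_{12}\neq\varepsilon_{34}$.
3. The path has an inner column $p$ and an inner row $q$, with $u_3=u_1+\alpha u_p$, $u_4=u_2$ and $u_q=\beta u_2+\gamma u_p$. Setting $u_1=u_q=0$ gives a circuit that is nonzero on $2,3,4$, contradicting (2). □

## 4. Characterization

### 4.1. Networks of regular spaces

A *network* is a loopless multigraph $H$ in which each node $K$ carries a connected regular space $U_K$. This space has one coordinate for each edge at $K$, and possibly further coordinates. The *space of the network* consists of the tuples $(u^K)_K$ with $u^K\in U_K$, extended by one *link coordinate* $u^K_g-u^L_g$ for each edge $g=KL$, oriented arbitrarily.

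Cycles have no repeated nodes, and two parallel edges form a cycle. At each node $K$ of a cycle, with cycle edges $g$ and $h$, choose a circuit $u$ of $U_K$ with $u_gu_h\ne0$. The product of these numbers $u_gu_h$ is a *sign* of the cycle. The cycle is *negative* if some choice gives sign $-1$. Signs of paths are defined in the same way, using their inner nodes.

A node is *homogeneous* if its edges form a homogeneous set in its space. It is a *branch node* if its degree is at least three, and a *cut node* if its deletion increases the number of components.

We first treat networks in which all nodes are homogeneous. The next lemma is a version, for regular spaces, of classical facts on laminar and difference matrices. The use of small edge cuts in Lemma 4 follows the decomposition of Commoner's matrices in [17].

**Lemma 3.** *Let $U$ be regular, $\eta\in\{\pm1\}$, and $N$ a set of coordinates with $u_iu_k\in\{0,\eta\}$ for all circuits $u$ and distinct $i,k\in N$. For distinct $g,h\in N$, let $\ell(u)=u_g-\eta u_h$. Then $U'=\{(u,\ell(u))\mid u\in U\}$ is regular, and $N\setminus\{g,h\}$ has the same property in $U'$.*

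*Proof.* For $u\in U$, the polytope $U\cap[\lfloor u\rfloor,\lceil u\rceil]$ is integral, and adjacent vertices differ by a circuit. On circuits, $\ell$ takes values in $\{0,\pm1\}$. Imposing integer bounds on $\ell$ therefore creates no new vertex. So $(u,\ell(u))$ has a rounding, and $U'$ is regular.

Let $(u,\ell(u))$ be a circuit of $U'$, and write $u$ as a sum of circuits of $U$ with disjoint supports. If there is one summand, we are done. Otherwise, minimality implies that $\ell(u)=0$ and that $\ell$ is nonzero on every summand. There are then exactly two summands $u',u''$, with $u'_g=\eta u''_h\ne0$. For $i,k\in N\setminus\{g,h\}$ in the supports of $u'$ and $u''$ respectively, $u_iu_k=(\eta u'_g)(\eta u''_h)=\eta$. □

**Lemma 4.** *Consider a network without negative cycles in which every node is homogeneous.*

*(i) Two branch nodes of different types are separated by a cut with at most two edges.*

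*(ii) The space of the network is regular.*

*Proof.* Let $\eta_K$ and $s^K_g$ be as in (1), and put $\kappa_g=s^K_gs^L_g$ for $g=KL$. For an edge set $F$ with even degrees, let

$$\sigma(F)=\prod_K\eta_K^{\deg_F(K)/2}\prod_{g\in F}\kappa_g .$$

On a cycle, this is its sign. Since $\sigma$ is multiplicative over disjoint unions, it always equals $1$.

If $R_1,R_2,R_3$ are edge-disjoint paths from $K$ to $L$, then

$$1=\sigma(R_1\cup R_2)\,\sigma(R_1\cup R_3)\,\sigma(R_2\cup R_3)=\eta_K\eta_L.$$

So (i) follows from Menger's theorem.

We prove (ii) by induction on the number of branch nodes.

*Case 1: all branch nodes have the same type $\eta$.* Give the other nodes this type too. The product of $\eta\kappa_g$ around each cycle is $1$, so there are node signs $\pi_K$ with $\eta\kappa_g=\pi_K\pi_L$ for all $g=KL$. Replacing $s^K$ by $\pi_Ks^K$ gives $\kappa_g=\eta$ for every edge.

Multiply each coordinate $u^K_g$ by $s^K_g$. The direct sum of the spaces $U_K$ now satisfies the hypothesis of Lemma 3, with $N$ the set of all edge ends. Each link coordinate becomes $\pm(u^K_g-\eta u^L_g)$. Adding these one at a time proves regularity.

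*Case 2: two branch nodes have different types.* Take a minimum cut between them, and a vector of the space of the network. We construct a rounding of this vector.

Let $\omega$ be uniform on $[0,1)$. For all reals $a,a'$, the variable $\lfloor a+\omega\rfloor$ is a rounding of $a$, and $\lfloor a+\omega\rfloor-\lfloor a'+\omega\rfloor$ is a rounding of $a-a'$.

If the cut has at most one edge, each side has a rounding by induction. Round the two ends of the cut edge, if there is one, with the same $\omega$. Then sample the rounding of each side conditionally on its end.

Otherwise the cut has two edges $g,h$. By Menger's theorem, they are joined by a path through each side. Any such path through one side forms a cycle with any such path through the other, so all these paths have the same sign $\rho$.

Replace one side by a single node with space $\{(u_g,u_h)\mid u_h=\rho u_g\}$. The new network has no negative cycle and fewer branch nodes, so its space is regular. Let $a_g,a_h$ be the values at the ends of $g,h$ on the retained side, and give the new node the vector $(a_g,\rho a_g)$. We obtain a rounding of the retained side that also rounds $a_g-\rho a_h$.

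In this rounding, the possible values of $(\hat a_g,\rho\hat a_h)$ are at most three corners of a unit square. Their distribution is therefore determined by its mean, and equals that of

$$(\lfloor a_g+\omega\rfloor,\ \lfloor\rho a_h+\omega\rfloor).$$

The same holds for the other side, with the same $\rho$. Use one $\omega$ for all four ends, and sample each side conditionally on its two ends. This also rounds the link coordinates of $g$ and $h$. By (R1), the space is regular. □

We next reduce to the homogeneous case. Splitting a node creates new cycles, and we must show that none of them is negative.

**Lemma 5.** *In a network $H$ without negative cycles, let $K$ be neither homogeneous nor a cut node. Then $U_K$ is a 2-sum of spaces $U_1,U_2$, each containing at least two edges at $K$. Replace $K$ by nodes $K_1,K_2$ carrying these spaces and joined by the edge $t$. The resulting network has no negative cycle and no new cut node.*

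*Proof.* Since $K$ is not a cut node, every two edges at $K$ lie on a common cycle. Fixing the circuits at the other nodes of this cycle shows that the edges at $K$ form a consistent set, with signs $\varepsilon$. Lemma 2 and (R3) give the 2-sum.

All neighbours of $K$ lie in one component of $H-K$, and both $K_1$ and $K_2$ have edges to it. So neither is a cut node, and the status of the other nodes is unchanged.

Consider a cycle of the new network with a choice of circuits. If it uses $t$, or avoids one of $K_1,K_2$, then (R3) gives a cycle of $H$ with the same sign.

Otherwise it uses edges $1,2$ at $K_1$ and $3,4$ at $K_2$. It consists of a path $R$ with end edges $2,3$ and a path $R'$ with end edges $4,1$. Each of them closes to a cycle in $H$, so their signs are $\varepsilon_{23}$ and $\varepsilon_{14}$. The sign of our cycle is thus

$$\varepsilon_{12}\,\varepsilon_{34}\,\varepsilon_{23}\,\varepsilon_{14}. \tag{3}$$

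Both paths have inner nodes, because $H$ has no loops. Let $Q$ be a shortest path in $H-K$ from the inner nodes of $R$ to those of $R'$. For $g\in\{2,3\}$ and $h\in\{1,4\}$, there is a cycle of $H$ that leaves $K$ by $g$, follows $R$, $Q$ and $R'$, and returns by $h$. Fix a circuit for each pair of consecutive edges used outside $K$. The sign of this cycle is then $\varepsilon_{gh}$ times a factor depending only on $g$ and a factor depending only on $h$. All four signs are positive, so

$$\varepsilon_{12}\varepsilon_{34}=\varepsilon_{13}\varepsilon_{24}.$$

By (R3), $\varepsilon_{gh}$ also factors in this way for $g\in\{1,2\}$ and $h\in\{3,4\}$: join a circuit through $g,t$ to a circuit through $t,h$. Hence

$$\varepsilon_{13}\varepsilon_{24}=\varepsilon_{14}\varepsilon_{23}.$$

The two identities show that (3) equals $1$. □

**Proposition 2.** *If the space of a network is regular, the network has no negative cycle. The converse holds if every cut node is homogeneous.*

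*Proof.* Take a negative cycle and its circuits. Negate circuits so that consecutive ones agree on every cycle edge but the last. They are then opposite on the last edge. With zero at all other nodes, they define a vector with entries of absolute values $1$ and $2$.

Any vector of the space whose support lies within that of this vector is, at each node, a multiple of the chosen circuit. The vanishing link coordinates make these multiples equal. So our vector has minimal support, and the space is not regular.

For the converse, apply Lemma 5 as long as possible. Each application decreases $\sum_K[\deg(K)-3]^+$, so we reach a network of homogeneous nodes without negative cycles. Its space is regular by Lemma 4. The original space is a minor of it, obtained by setting the new link coordinates to zero and dropping all new coordinates. □

### 4.2. The matrix $A'$

The *blocks* of a matrix are the submatrices given by the components of its bipartite graph. A zero column is a block by itself. The *block graph* of $(A^x,A^y)$ has a node for each block of $A^x$ and for each block of $A^y$. Each item is an edge joining the two blocks that contain its column. Giving each block $B$ the space $U(B)$ yields a network whose space is exactly $U(A')$.

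**Theorem 1.** *Let $A^x$ and $A^y$ be TU, and assume that every block that is a cut node of the block graph is basic. Then $A'$ is TU if and only if the block graph has no negative cycle. Necessity holds without the assumption.*

*Proof.* Combine Proposition 2, Lemma 1 and (R1). □

For connected matrices we can say more. Consider pairs $(U,V)$ of connected regular spaces that share a set $N$ of coordinates. The pair is *concordant* if $N$ is consistent in both spaces with the same signs. It is *homogeneous* if these signs also satisfy (1). Given pairs $(U_1,V_1)$ on $N_1\cup\{t\}$ and $(U_2,V_2)$ on $N_2\cup\{t\}$, with $|N_1|,|N_2|\ge2$, their *sum* is the pair on $N_1\cup N_2$ formed by the 2-sum of $U_1,U_2$ and the 2-sum of $V_1,V_2$.

**Theorem 2.** *For connected TU matrices $A^x$ and $A^y$ with $n\ge2$ columns, the following are equivalent.*

*(a) $A'$ is TU.*

*(b) Every matrix obtained from $A'$ by deleting all but two linking rows is TU.*

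*(c) Every two items are substitutes in both matrices or complements in both.*

*(d) The pair $(U(A^x),U(A^y))$, with the items as shared coordinates, is obtained from homogeneous pairs by repeated sums.*

*Proof.* The block graph consists of two nodes and $n$ parallel edges. It has no cut node, and (c) says that it has no negative cycle. So (c) implies (a) by Theorem 1. Clearly (a) implies (b). Applying Proposition 2 to the networks with only two of the edges shows that (b) implies (c).

A sum of concordant pairs is concordant, since (R3) gives $\varepsilon_{ik}=\varepsilon_{it}\varepsilon_{tk}$ for $i\in N_1$ and $k\in N_2$. So (d) implies (c).

For the reverse implication, it suffices by induction on $|N|$ to write a concordant, non-homogeneous pair $(U,V)$ as a sum of concordant pairs. View the pair as a network with two nodes and apply Lemma 5 as long as possible. The two nodes become trees $T_U$ and $T_V$ of homogeneous branch nodes, joined by the edges in $N$.

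A 2-sum of homogeneous nodes of one type is homogeneous of that type, by the product formula above. Hence $T_U$ contains nodes of both types. By Lemma 4(i), a cut with at most two edges separates two such nodes. This cut contains an edge of $T_U$.

Any set of $k\ge1$ nodes within one of the trees is left by at least $3k-2(k-1)\ge3$ edges. So neither side of the cut lies within $T_U$, and the cut also contains an edge of $T_V$. It therefore contains no edge of $N$. The two tree edges induce the same partition $(N_1,N_2)$ of $N$, and the same count gives $|N_1|,|N_2|\ge2$.

These edges express $U$ as a 2-sum of spaces $U_1,U_2$, and $V$ as a 2-sum of spaces $V_1,V_2$. In both cases (R3) shows that the signs $\varepsilon_{it}$ and $\varepsilon_{tk}$ are well defined and satisfy $\varepsilon_{it}\varepsilon_{tk}=\varepsilon_{ik}$. This determines them up to one common factor $\pm1$. After negating $t$ in both $V_1$ and $V_2$ if necessary, both pairs $(U_i,V_i)$ are concordant. □

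For a reduction budget, the example of [1] extends to laminar constraints and no further.

**Corollary 1.** *If $A^x=e^\top$, then $A'$ is TU if and only if $A^y$ is laminar after negating some rows.*

*Proof.* All items are substitutes in $A^x$. Two items in the same block of $A^y$ form a cycle of the block graph. If $A'$ is TU, they must therefore be substitutes in that block, and Lemma 1 applies.

Conversely, all blocks are then basic and each node of a cycle contributes $-1$. The block graph is bipartite, so no cycle is negative, and Theorem 1 applies. □

In particular, with a reduction budget, the flow formulation of the shortest path problem fails as soon as the row of some node contains both an entering and a leaving arc.

## 5. Examples

The first example mixes substitutes and complements at any number of levels.

**Example 1.** Fix a rooted tree whose leaves are the items. Each inner node has at least two children and is either a *sum node* or a *comparison node*. The value of a leaf is its variable. The value of a sum node is the sum of the values of its children, and the value of a comparison node is that of one designated child. Allow the following constraints:

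- at a sum node, integer bounds on the total value of each set in a laminar family of sets of children;
- at a comparison node, integer bounds on the values of children and on their differences.

Let $X$ and $Y$ be described by two such systems on the same tree. Their laminar families, difference constraints and designated children may all differ. Then $A'$ is TU.

To see this, add the full sum at every sum node and all differences at every comparison node. It suffices to treat these larger matrices. Their spaces are iterated 2-sums of one connected regular space per inner node. By the proof of Lemma 1, the children are substitutes at a sum node and complements at a comparison node, and each child is a complement of the node's own value. So, in both systems, two items are substitutes if their lowest common ancestor is a sum node, and complements otherwise. Theorem 2 applies.

For instance, take the decomposition tree of a two-terminal series-parallel digraph, with sum nodes for parallel compositions and comparison nodes for series compositions. Then $Y$ can describe the paths between the terminals, while $X$ requires the reduced arcs to form at most $k$ arc-disjoint such paths.

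The second example shows that the assumption of Theorem 1 cannot be dropped. It also shows that, if only one matrix is connected, no fixed number can replace "two" in Theorem 2(b).

**Example 2.** Let $m\ge3$ be odd, with items $0$ and $a_l,b_l$ for $l\in\mathbb Z_m$. Let $A^x$ have rows $x_{a_l}+x_{b_l}-x_0$, and let $A^y$ have rows $y_{a_l}-y_{b_{l+1}}$. Both matrices are TU, since their bipartite graphs are forests, and $A^x$ is connected.

Set $x_0=y_0=1$ and all rows of $A'$ to zero. Then $x_{a_l}+x_{a_{l-1}}=1$ around an odd cycle, so the unique solution has all other variables equal to $\frac12$. Thus $A'$ is not TU.

Now delete the linking row of any item other than $0$. The remaining rows arrange the $4m$ variables other than $x_0,y_0$ along a path. Colour these variables red and blue so that the colour changes exactly across the rows of $A^x$. Replace each blue variable $\zeta$ by the new variable $x_0-\zeta$. Every original variable and every remaining row is now, up to sign, a variable or a difference of two variables. The space is thus a minor of the space of a difference matrix, and the remaining matrix is TU.

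So every choice of fewer than $2m$ linking rows gives a TU matrix. All cycles of the block graph have length two, so by Proposition 2 none is negative.

## 6. Conclusions

With TU constraints and one uncertainty constraint, total unimodularity of $A'$ is exactly what makes the programs $(\mathrm{LP}_\theta)$ solve (UR-Min-Max) for all right-hand sides and data. For connected matrices, this property is decided by pairs of items, and it forces both systems to decompose along a common tree into homogeneous pairs. For disconnected matrices, it is decided by the cycles of the block graph whenever the cut nodes are basic.

We have not characterized the case of a non-basic cut node. Example 2 shows that neither the cycle criterion nor a test on a bounded number of linking rows suffices there. Our results also concern all right-hand sides at once, and the linear programs may be exact for particular right-hand sides even when $A'$ is not TU.
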